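\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{question}[proposition]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\En}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ad}{\mathcal A}
\newcommand{\Law}{\mathcal L}
\newcommand{\ac}{\mathrm{ac}}

\begin{document}

\title[A Melting Transition for High Minima]{A Melting Transition for High Minima of Fractional Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G15, 60G22, 60G70, 60F10}

\begin{abstract}
We condition the fractional Gaussian noise $B_H(t+1)-B_H(t)$, $1/2\le H<1$, to stay above $u$ on $[0,T]$, where $T\to\infty$ and $u/T^{2H-1}\to\infty$. We prove that there is a transition at $u\asymp T^{2H+1/(2H+1)}$. Below this scale the location of the minimum becomes uniform modulo the lag, independently of its position on scale $T$, and we find the second term of the large deviation expansion. Above this scale the location follows the minimum energy measure, which is not uniform in this sense. Each description fails outside its own range. At the critical scale, along sequences on which the rescaled minimum energy measures converge, a strictly concave variational problem on a cylinder gives both the second term and the limit law.
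\end{abstract}
\maketitle

\section{Introduction}
Let $B_H$ be a standard fractional Brownian motion with $1/2\le H<1$, the range in which its increments are nonnegatively correlated. Let $X(t)=B_H(t+1)-B_H(t)$ be fractional Gaussian noise, with covariance function $\Gamma$. We study
\[
P_T(u)=P\Big(\min_{t\in[0,T]}X(t)>u\Big),
\]
and the location $\tau$ of the minimum given this event. By a theorem of Adler, Moldavskaya and Samorodnitsky \cite{AMS}, for fixed $T$,
\begin{equation}\label{eq:LDP}
\lim_{u\to\infty}\frac{\log P_T(u)}{u^2}=-\frac1{2\sigma_*^2},\qquad
\sigma_*^2=\sigma_*^2(T):=\min_{\mu}\iint\Gamma(t-t')\,\mu(dt)\mu(dt'),
\end{equation}
where $\mu$ runs over probability measures on $[0,T]$. The minimizer $\mu^*$ is called the optimal measure.

Results finer than \eqref{eq:LDP} were obtained for smooth Gaussian processes in \cite{CS} and for some nonsmooth ones in \cite{WCS}. Hashorva and Novikov \cite{HN} proved in general that the conditional law of $\tau$ tends to the optimal measure when the latter is unique. D\c ebicki, Hashorva and Novikov \cite{DHN} found exact asymptotics for certain finite contact sets, and the order of the second term for $B_H$ itself when $H<1/2$. In these results the interval is fixed. The opposite limit, with $u$ fixed and $T\to\infty$, is the persistence problem; see \cite{FFN,FFMuk,FFMui}.

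For fractional Gaussian noise, Selk \cite{Selk} found that $\mu^*$ has two atoms when $T\le1$ and has atoms at $0,1,2$ when $T=2$, under conditions checked numerically, and asked what happens on longer intervals. These atoms suggest that a high minimum occurs at preferred positions modulo the lag. Stationarity suggests that far from the endpoints there are no such positions. We determine when each picture is correct.

Let $\TT=\R/\Z$. Write $\Law_{T,u}$ for the law of $(\tau/T,\tau\bmod1)\in[0,1]\times\TT$ given $\min X>u$, and $\Law^*_T$ for the image of $\mu^*$ under the same map. Assume that $T\to\infty$ and $u/T^{2H-1}\to\infty$, and set
\[
\gamma=2H+\frac1{2H+1}.
\]
We prove three things, stated in Theorems \ref{thm:critical} and \ref{thm:main}. First, $\Law_{T,u}$ converges to the product of the $\mathrm{Beta}(\frac32-H,\frac32-H)$ law and the uniform law if and only if $u/T^\gamma\to0$, while its distance to $\Law_T^*$ tends to zero if and only if $u/T^\gamma\to\infty$. Second, there is a constant $C_H\in(0,\infty)$ such that
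\begin{equation}\label{eq:second}
\log P_T(u)=-\frac{u^2}{2\sigma_*^2(T)}-(C_H+o(1))\big(uT^{2-H}\big)^{1/(1+H)}
\end{equation}
holds if and only if $u/T^\gamma\to0$. Like the Pickands constant, $C_H$ is defined through a limit. Third, when $u/T^\gamma\to\lambda\in(0,\infty)$ and $\Law_T^*$ converges, we identify the second term and the limit of $\Law_{T,u}$ through a variational problem. That problem involves the limit of $\Law_T^*$, which we compute only for $H=1/2$. The first two results do not require $\Law^*_T$ to converge.

Here is the reason for the exponent $\gamma$. Cut $B_H$ at the integers, as Shepp \cite{Shepp} did for Brownian motion. After a drift is removed, the event $\min X>u$ says that about $T$ paths stay ordered. They are pressed together with a force of order $p=uT^{1-2H}$ per unit length. Keeping them ordered has an entropic cost of order $Tp^{1/(1+H)}$, a fractional version of the repulsion between the walkers of \cite{Fisher}. This term favors a force that is uniform modulo $1$. The energy in \eqref{eq:LDP} favors the periodic pattern of $\mu^*$, but the spectral density vanishes on $2\pi\Z\setminus\{0\}$, so erasing the pattern away from the endpoints costs only $p^2/T$. The two quantities balance when $u\asymp T^\gamma$.

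\section{Results}
Throughout, $1/2\le H<1$, $T\ge 4$ and
\[
s=H-\tfrac12,\qquad \beta=\frac1{1+H},\qquad p=uT^{-2s}.
\]
Constants $C$ do not depend on $T$ or $u$. We write $|\nu|$ for the total variation of a measure, $\hat\nu(\xi)=\int e^{-i\xi t}\nu(dt)$, and
\[
\nabla g=g(\cdot+1)-g,\quad \Delta g=g(\cdot+1)-2g+g(\cdot-1),\quad w(t)=(1-|t|)_+,\quad \chi=w*w.
\]
The covariance $\Gamma=\frac12\Delta|t|^{2H}$ has Fourier transform $f(\xi)=4c_H\sin^2(\xi/2)|\xi|^{-2-2s}$, where $c_H>0$ and $c_{1/2}=1$. The energy
\[
\En(\nu)=\iint\Gamma(t-t')\,\nu(dt)\nu(dt')=\frac1{2\pi}\int f|\hat\nu|^2
\]
is therefore strictly convex, and $\mu^*$ is unique. It is characterized as follows.

\begin{theorem}[{\cite[Theorem 4.3]{AMS}}]\label{thm:AMS}
A probability measure $\mu$ on $[0,T]$ is optimal if and only if $\Gamma*\mu\ge\En(\mu)$ on $[0,T]$, with equality $\mu$-almost everywhere.
\end{theorem}

For $u>0$ put $\nu^*=u\mu^*/\sigma_*^2$ and $V=\Gamma*\nu^*-u$. Then $V\ge0$ on $[0,T]$ and $V=0$ on the support of $\nu^*$. For a finite measure $\nu\ge0$ on $[0,T]$, define
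\begin{equation}\label{eq:DT}
D_T(\nu):=\frac{u^2}{2\sigma_*^2}-u|\nu|+\frac12\En(\nu)=\frac12\En(\nu-\nu^*)+\int V\,d\nu .
\end{equation}
We denote by $\bar\nu$ the image of $\nu/(pT)$ under $t\mapsto(t/T,t\bmod1)$. Weak convergence of $\bar\nu$ is two-scale convergence in the sense of homogenization theory \cite{Allaire}. Note that $\bar\nu^*$ does not depend on $u$. Points of the cylinder $[0,1]\times\TT$ are written $(y,x)$, and $m_\ac$ is the density of the absolutely continuous part of a measure $m$ on it.

There are five subsections. The first writes $\log P_T(u)$ exactly in terms of an energy and an entropy. The second computes the limit of the entropy. The third studies $\mu^*$, the fourth computes the limit of the energy, and the fifth combines them.

\subsection{An Exact Formula at a Finite Level}
For a continuous centered Gaussian process $Y$ on a compact metric space $I$ and a finite measure $\nu\ge0$, let
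\[
S_I(Y,\nu)=-\log\sup_{g\in C(I)}E\Big[e^{-\int_I(Y+g)\,d\nu};\ Y+g\ge0\text{ on }I\Big].
\]
We abbreviate $S(\nu)=S_{[0,T]}(X,\nu)$.

\begin{lemma}\label{lem:S}
\textup{(a)} As a function of $\nu$, $S_I(Y,\nu)$ is nonnegative, concave, nondecreasing and weakly upper semicontinuous. It is nondecreasing in $I$, and additive over disjoint compact sets on which the restrictions of $Y$ are independent.

\textup{(b)} If $Y,Y'$ are independent, then $S_I(Y,\nu)\le S_I(Y+Y',\nu)\le S_I(Y,\nu)+S_I(Y',\nu)$.

\textup{(c)} For $\delta>0$ we have $S_I(Y,\nu)\le2\delta|\nu|-\log P(\sup_I|Y|\le\delta)$. If $EY(t)^2\le1$ and $E(Y(t)-Y(t'))^2\le(L|t-t'|)^{2a}$ on $I=[0,T]$, with $LT\ge1$ and $\delta\le1$, this is at most $2\delta|\nu|+C_aLT\delta^{-1/a}$.
\end{lemma}
\begin{proof}
For fixed $g$, the expectation is log-convex in $\nu$ by H\"older's inequality, and continuous by dominated convergence. The rest of (a) is immediate. In (b), condition on $Y'$ for the first inequality and add the two shifts for the second. In (c), take $g=\delta$. The last claim is Talagrand's small ball bound $-\log P(\sup|Y|\le\delta)\le C_aN\delta^{-1/a}$, valid when the covering numbers of $\{0\}\cup\{Y(t)\}$ in $L^2$ are at most $N\varepsilon^{-1/a}$ for $\varepsilon\le2$; see \cite{Talagrand} and \cite[Theorem 3.5]{LiShao}.
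\end{proof}

Taking $a=H$ and $\delta=p^{\beta-1}$ gives, for $p\ge1$,
\begin{equation}\label{eq:Sbound}
S(\nu)\le Cp^\beta(T+|\nu|/p).
\end{equation}
The next formula is Legendre duality combined with an exponential tilt. A related tilt is used in \cite{Botev} to simulate truncated normal vectors.

\begin{proposition}\label{prop:dual}
For every $u\in\R$,
\begin{equation}\label{eq:dual}
-\log P_T(u)=\max_{\nu\ge0}\Big\{u|\nu|-\tfrac12\En(\nu)+S(\nu)\Big\},
\end{equation}
with a unique maximizer $\nu_u$. The joint law of $(\tau,\min X)$ is $\nu_u(dt)P_T(u)\,du$.
\end{proposition}
\begin{proof}
Let $\Psi(b)=P(X\ge b)$ for a function $b$, and let $J(\nu)=u|\nu|-\frac12\En(\nu)$. By the Cameron--Martin formula, with $b=\Gamma*\nu-g$,
\begin{equation}\label{eq:CM}
E\big[e^{-\int(X+g)d\nu};X+g\ge0\big]=e^{J(\nu)}\,e^{\int(b-u)d\nu}\,\Psi(b).
\end{equation}
The choice $b=u$ gives $-\log\Psi(u)\ge J(\nu)+S(\nu)$ for every $\nu$.

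Now replace $[0,T]$ by increasing finite sets $I_n$ with dense union. The corresponding function $\Psi_n$ is positive, differentiable and, by Pr\'ekopa's theorem, log-concave. Let $\nu_{n,u}\ge0$ be the gradient of $-\log\Psi_n$ at the constant vector $u$, viewed as a measure on $I_n$. By concavity, $b=u$ maximizes \eqref{eq:CM} for this measure. Hence
\[
0\le-\log\Psi_n(u)=J(\nu_{n,u})+S_{I_n}(X,\nu_{n,u})\le J(\nu_{n,u})+S(\nu_{n,u}).
\]
Since $\En(\nu)\ge\sigma_*^2|\nu|^2$ and $S$ grows at most linearly, the masses $|\nu_{n,u}|$ are bounded in $n$, locally uniformly in $u$. By upper semicontinuity every limit point $\nu$ satisfies $-\log\Psi(u)\le J(\nu)+S(\nu)$. Thus it maximizes the strictly concave function $J+S$, and $\nu_{n,u}\to\nu_u$.

On $I_n$, the density of the event that the minimum equals $u$ and is attained at $t$ is minus the partial derivative of $\Psi_n$ in the coordinate $t$, that is, $\nu_{n,u}(\{t\})\Psi_n(u)$. The minimizer $\tau$ is almost surely unique, because $X(t)-X(t')$ is nondegenerate for $t\neq t'$ \cite[Lemma 2.6]{KP}. So the discrete minimizers converge to $\tau$, and dominated convergence gives the joint law $\nu_u(dt)\Psi(u)du$. In particular $\min X$ has no atoms, and $\Psi(u)=P_T(u)$.
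\end{proof}

\subsection{The Entropy}
We show that the entropy is asymptotically local on the cylinder. As for the small ball constant of fractional Brownian motion \cite{LiLinde}, the constant comes from a decomposition into independent pieces.

\begin{proposition}\label{prop:entropy}
There is $K_H\in(0,\infty)$ such that the following hold for measures $\nu\ge0$ on $[0,T]$ as $p,T\to\infty$.

\textup{(a)} If $\bar\nu\to m$ and the first marginal of $m$ has no atoms, then
\[
\limsup\frac{S(\nu)}{Tp^\beta}\le K_H\iint m_\ac^\beta .
\]

\textup{(b)} If $\nu\ge p\,\varphi(t/T,t)\,dt$ for a fixed continuous $\varphi\ge0$ on the cylinder, then
\[
\liminf\frac{S(\nu)}{Tp^\beta}\ge K_H\iint\varphi^\beta .
\]
\end{proposition}
\begin{proof}
Fix a smooth nonzero $\phi\ge0$ supported in $[-\frac12,\frac12]$ and a white noise $\mathcal W$ on $\R\times(0,\infty)$. Set
\[
Y_r(t)=\int_{\R\times(0,r)}\phi\Big(\frac{t-z}a\Big)a^{H-1}\,\mathcal W(dz,da),\qquad X_r=\nabla Y_r .
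\]
For $r=\infty$ the increments are still well defined, and they are stationary and $H$-self-similar. After normalizing $\phi$ we may therefore take $X=X_\infty$. The process $X-X_r$ is independent of $X_r$, and its increments have variance at most $Cr^{2H-2}|t-t'|^2$.

Fix $A>0$ and an integer $n\ge2$. Choose $r\sim(A/p)^\beta$ so that $1/(nr)$ is an integer. Lemma \ref{lem:S}, with $a=1$ and $\delta^2=r^{H-1}/p$, gives
\begin{equation}\label{eq:cut}
S_{[0,T]}(X_r,\nu)\le S(\nu)\le S_{[0,T]}(X_r,\nu)+CA^{-\beta(1-H)/2}\,Tp^\beta ,
\end{equation}
where the second inequality assumes $|\nu|=O(pT)$.

Let $Z(z,k)=Y^{(k+1)}(z)-Y^{(k)}(z)$, with $Y^{(k)}$ independent copies of $Y_1$, and put
\[
e_j(q)=j^{-2}S_{[0,j]\times\{1,\dots,j\}}(Z,q\,dz).
\]
By Lemma \ref{lem:S}, $e_j$ is continuous and nondecreasing on $[0,\infty)$, with $e_j(0)=0$. It is positive for $q>0$, because the integral of $Z$ is a nondegenerate normal variable. Consider the combs $Q_j=[0,jr]+\{0,\dots,j-1\}$. The variable $Y_r(t)$ uses only the noise with $|z-t|\le r/2$. So for $(j+1)r\le1$, independence and scaling give
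\begin{equation}\label{eq:comb}
S_{Q_j}(X_r,q\,dt)=j^2e_j(qr^{1+H}).
\end{equation}
The translates of $Q_n$ by the points of $\{0,nr,2nr,\dots,1-nr\}+n\Z$ tile $\R$, and each has measure $n^2r$.

The restrictions of $X_r$ to the corresponding translates of $Q_{n-1}$ are independent. In case (b), $\varphi(t/T,t)$ varies by $o(1)$ on each tile. Summing \eqref{eq:comb} over the tiles inside $[0,T]$ gives
\begin{equation}\label{eq:lower}
\liminf\frac{S(\nu)}{Tp^\beta}\ge\Big(1-\frac1n\Big)^2A^{-\beta}\iint e_{n-1}(A\varphi).
\end{equation}

For (a), split the noise according to the tile containing $z$. This writes $X_r$ as a sum of independent continuous processes, each vanishing outside a translate $Q'$ of $Q_{n+1}$. Such a process $Y$ satisfies $S_{[0,T]}(Y,\nu)\le S_{Q'}(Y,\nu)\le S_{Q'}(X_r,\nu)$. To see the first inequality, note that a shift on $Q'$ giving a nonzero expectation is nonnegative on $\partial Q'$. It can therefore be extended by nonnegative values with arbitrarily small $\nu$-integral outside $Q'$. We apply Lemma \ref{lem:S}(b) and average over all translations of the tiling, obtaining
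\[
S_{[0,T]}(X_r,\nu)\le\frac1{n^2r}\int_{-n-2}^{T}S_{Q_{n+1}}\big(X_r,\nu(\cdot+a)\big)\,da .
\]
Divide $[-2^{-k},1+2^{-k}]\times\TT$ into squares $\Sigma$ of side $2^{-k}$. After a fixed rotation of $\TT$, their boundaries are $m$-null for every $k$. Let $G_\Sigma=\{a:(a/T,a\bmod 1)\in\Sigma\}$, so that $|G_\Sigma|\sim T|\Sigma|$. The average of $\nu(\cdot+a)$ over $a\in G_\Sigma$ has density
\[
\nu(G_\Sigma+t)/|G_\Sigma|=p\big(m(\Sigma)/|\Sigma|+o(1)\big),
\]
uniformly in $t\in Q_{n+1}$. Concavity, \eqref{eq:cut} and \eqref{eq:comb} now give
\begin{equation}\label{eq:upper}
\limsup\frac{S(\nu)}{Tp^\beta}\le\Big(1+\frac1n\Big)^2A^{-\beta}\sum_\Sigma|\Sigma|\,e_{n+1}\Big(A\frac{m(\Sigma)}{|\Sigma|}\Big)+CA^{-\beta(1-H)/2}.
\end{equation}

Apply \eqref{eq:lower} and \eqref{eq:upper} to $\nu=p\,dt$. Together with \eqref{eq:Sbound}, they show that
\begin{equation}\label{eq:K}
K_H:=\lim_{n,A\to\infty}A^{-\beta}e_n(A)=\lim_{p,T\to\infty}\frac{S(p\,dt)}{Tp^\beta}
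\end{equation}
exists and is positive and finite. Let $n,A\to\infty$. Then \eqref{eq:lower} and Fatou's lemma give (b), while \eqref{eq:upper} gives the bound $K_H\sum|\Sigma|(m(\Sigma)/|\Sigma|)^\beta$. As $k\to\infty$ the step functions $m(\Sigma)/|\Sigma|$ converge almost everywhere to $m_\ac$. Their $\beta$-th powers are bounded in $L^{1/\beta}$, hence uniformly integrable. This proves (a).
\end{proof}

\subsection{The Optimal Measure on a Long Interval}
For $0<y<1$ let
\[
\rho(y)=\frac{\sin\pi s}{2\pi Hs}\big(y(1-y)\big)^{-s},\qquad M=\int_0^1\rho ,
\]
with $\rho=1$ if $s=0$. Let $\nu^0$ be the measure on $[0,T]$ with density $R(t)=p\rho(t/T)$.

\begin{lemma}\label{lem:profile}
We have $\Gamma*\nu^0=u$ on $[1,T-1]$, and
\[
MT^{2-2H}\le\sigma_*^{-2}\le M(T+2)^{2-2H},\qquad \En(\nu^*-\nu^0)\le Cp^2T^{2s}.
\]
If signed measures $\eta$ on $[0,T]$ satisfy $|\eta|=O(pT)$ and $\En(\eta)=o(p^2T)$ as $T\to\infty$, then the first marginal of $\bar\eta$ tends weakly to zero.
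\end{lemma}
\begin{proof}
We have $\Gamma=w*G$, where $G(t)=2Hs|t|^{2s-1}$ for $s>0$ and $G=\delta_0$ for $s=0$. It is classical that $G*\rho=1$ on $(0,1)$; see \cite{NVV}. Outside this interval $G*\rho$ decreases with the distance. So $\Gamma*\nu^0\le u$, with equality on $[1,T-1]$. By \eqref{eq:DT},
\[
0\le\En(\nu^*-\nu^0)\le2D_T(\nu^0)\le u^2\big(\sigma_*^{-2}-MT^{2-2H}\big).
\]
Let $\nu^1$ be the analogue of $\nu^0$ for the interval $[-1,T+1]$ and level $1$. Then $1=(\int\Gamma*\nu^1\,d\mu^*)^2\le\sigma_*^2\En(\nu^1)\le\sigma_*^2M(T+2)^{2-2H}$. Both estimates follow.

Finally, $f$ is bounded below on $[-\pi,\pi]$. If $\hat\psi\in C_c^\infty$, the Cauchy--Schwarz inequality gives $|\int\psi(t/T)d\eta|^2\le C_\psi T\En(\eta)=o(p^2T^2)$. Such functions $\psi$ are dense in $C[0,1]$.
\end{proof}

Let $\Ad$ be the set of measures $m=m_y(dx)\,dy\ge0$ on the cylinder with $m_y(\TT)=\rho(y)$. By Lemma \ref{lem:profile}, $\bar\nu^*=(M+o(1))\Law_T^*$, and all limit points of $\bar\nu^*$ lie in $\Ad$.

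When $H=1/2$ and $n=\lfloor T\rfloor$, we have
\begin{equation}\label{eq:slepian}
\nu^*=\frac u{2n+2-T}\sum_{k=0}^n(n+1-k)(\delta_k+\delta_{T-k}).
\end{equation}
This follows from Theorem \ref{thm:AMS}, since $\Gamma=w$ and $\sum_{k=0}^n(n+1-k)w(t-k)=n+1-t$ on $[0,T]$. When $H>1/2$ we use estimates in place of a formula.

Let $W$ be the $L^2$-Sobolev space of order $1+s$ on $\R$. For a signed measure $a$, put
\[
\|a\|_{(t)}=\sup\Big\{\Big|\int g\,da\Big|:\ \operatorname{supp}g\subset[t-1,t+1],\ \|g\|_W\le1\Big\}.
\]
We use two facts from \cite{Strichartz}. Indicators of intervals are multipliers on the Sobolev space of order $s<1/2$. Also, $\|g\|_W^2\asymp\sum_k\|e(\cdot-k)g\|_W^2$ if $e\in C_c^\infty$ and $\sum_k e(\cdot-k)=1$. Hence, for $g$ supported in an interval $I$ with $|I|\ge1$,
\begin{equation}\label{eq:local}
\Big|\int g\,da\Big|\le C|I|^{1/2}\|g\|_W\sup_{\operatorname{dist}(t,I)\le1}\|a\|_{(t)}.
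\end{equation}
The discrete Taylor formula gives, for each integer $k\ge1$,
\begin{equation}\label{eq:interp}
\|\nabla a\|_{(t)}\le \frac2k\sup_{t\le t'\le t+k}\|a\|_{(t')}+k\sup_{t\le t'\le t+k}\|\Delta a\|_{(t')}.
\end{equation}

\begin{lemma}\label{lem:reg}
As $T\to\infty$, uniformly for $t/T$ in compact subsets of $(0,1)$,
\[
\chi*\nu^*(t)=R(t)+o(p),\qquad \|\nu^*\|_{(t)}+T\|\nabla\nu^*\|_{(t)}+T^2\|\Delta\nu^*\|_{(t)}=O(p).
\]
Moreover, $\|\psi(\cdot/T)V\|_W=O(pT^{-3/2})$ for each $\psi\in C_c^\infty(0,1)$.
\end{lemma}
\begin{proof}
For $H=1/2$, \eqref{eq:slepian} gives $V=0$, $\Delta\nu^*=0$ and $\chi*\nu^*=p$ on $(1,T-1)$, and we conclude by \eqref{eq:interp}.

Let $H>1/2$. The claims are homogeneous in $u$, so we take $u=T^s$. With $d=d(t)=\min(t,T-t)$ we then have $R\asymp d^{-s}$, $R''\asymp d^{-2-s}$ and $|R^{(j)}|\le Cd^{-j-s}$ for $j\le3$. Put
\[
\zeta=\nu^*-\nu^0,\qquad U=\Gamma*\zeta .
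\]
Lemma \ref{lem:profile} gives $|U|\le\En(\zeta)^{1/2}\le C$ on $\R$, and $U=V\ge0$ on $[1,T-1]$. The function $U$ is Lipschitz and $U'$ lies in the Sobolev space of order $s$. Below, $d$ is larger than a suitable constant.

Let $\Lambda$ be the Fourier multiplier $|\xi|^{2+2s}/c_H$, and let $[g_1,g_2]=\int g_1\Lambda g_2$ be its nonnegative bilinear form. For compactly supported $g\in W$,
\begin{equation}\label{eq:EL}
[g,U]=-\int\Delta g\,d\zeta .
\end{equation}
Since the order of $\Lambda$ lies in $(2,3)$, its kernel off the diagonal is \emph{positive}:
\begin{equation}\label{eq:kernel}
[g_1,g_2]=c_1\iint\frac{g_1(t)g_2(t')}{|t-t'|^{3+2s}}\,dt\,dt',\qquad c_1>0,
\end{equation}
for $g_1\in W$ supported in the interior of a bounded interval on which the bounded function $g_2$ vanishes. If both functions are Lipschitz and $[g_2,g_2]<\infty$, this remains true when the support of $g_1$ reaches the endpoints. Indeed, one can shrink $g_1$ by a dilation and use dominated convergence, since $2s<1$.

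Call an interval $I$ a \emph{block} if $U$ vanishes at both endpoints. Then $U_I=U1_I$ belongs to $W$, because its derivative is $U'1_I$. We have $U_I\ge0$ and $\int U_I\,d\nu^*=0$, so $\int\Delta U_I\,d\nu^*\ge0$. Thus \eqref{eq:EL} gives $[U_I,U]\le\int_IU\Delta R$. By \eqref{eq:kernel}, only points outside $[1,T-1]$ contribute negatively to $[U_I,U-U_I]$, which is therefore at least $-C\int_IUd^{-2-2s}$. Consequently
\begin{equation}\label{eq:block}
[U_I,U_I]\le\int_I(1+Cd^{-s})R''\,U .
\end{equation}
The Sobolev inequality $\sup U_I^2\le C|I|^{1+2s}[U_I,U_I]$ now yields
\begin{equation}\label{eq:sup}
\sup_IU\le C|I|^{2+2s}\sup_IR'' .
\end{equation}

Next we show that there are short blocks. Let $w_\ell=\ell^{-1}w(\cdot/\ell)$ with $\ell\ge1$. We have $\hat w\hat\zeta=c_H^{-1}|\xi|^{2s}\hat U$, and the multiplier $|\xi|^{2s}$ maps $w_\ell$ to a function bounded by $C(\ell+|z|)^{-1-2s}$. Hence
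\begin{equation}\label{eq:low}
|w_\ell*w*\zeta(t)|\le C\int\frac{|U(t-z)|}{(\ell+|z|)^{1+2s}}\,dz\le C\ell^{-2s},\qquad t\in\R .
\end{equation}
If $\ell$ is a large multiple of $d^{1/2}$, this is less than $w_\ell*w*R(t)$. So $\nu^*$ has mass, and $U$ has a zero, within distance $\ell+1$ of $t$. Every $t$ thus lies in a block of length $O(d^{1/2})$, and \eqref{eq:sup} gives $U\le C/d$. Inserting this in \eqref{eq:low} with $\ell=1$ gives $|\chi*\zeta|\le Cd^{-2s}$, that is,
\begin{equation}\label{eq:density}
\chi*\nu^*=(1+O(d^{-s}))R .
\end{equation}
It follows that $U$ has a zero in every interval of length $4$. Applying \eqref{eq:block} and \eqref{eq:sup} to a block $I\supset[t-2,t+2]$ of bounded length, we get $\|U_I\|_W\le CR''(t)$. Therefore
\begin{equation}\label{eq:apriori}
U(t)\le CR''(t),\qquad\|\zeta\|_{(t)}\le CR(t),\qquad\|\Delta\zeta\|_{(t)}\le CR''(t).
\end{equation}
Here the second bound follows from \eqref{eq:density}. For the third, write $U=U_I+(U-U_I)$ in \eqref{eq:EL}; by \eqref{eq:kernel} the second part contributes $O(R''+d^{-2-2s})$. When $d\asymp T$ we have $R\asymp p$ and $R''\asymp p/T^2$. The lemma now follows from \eqref{eq:interp} and the localization of the norm of $W$.
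\end{proof}

For a signed measure $a$ on $\TT$ with Fourier coefficients $a(j)=\int e^{-2\pi ijx}a(dx)$, set
\[
\|a\|^2=\sum_{j\ne0}\kappa_j|a(j)|^2,\qquad\kappa_j=c_H|2\pi j|^{-1-2H}.
\]
Let $\Hs$ be the resulting real Hilbert space of distributions modulo constants, with inner product $\langle\cdot,\cdot\rangle$. Thus $\|a\|=0$ exactly when $a$ is uniform.

\begin{lemma}\label{lem:limit}
Suppose that $T\to\infty$ and $\bar\nu^*\to m^*$. Then $y\mapsto m_y^*$ has a version in $W^{2,\infty}_{\rm loc}((0,1);\Hs)$, and $\|\nu^*-\nu^0\|_{(t)}\le Cp\|m^*_{t/T}\|+o(p)$ uniformly for $t/T$ in compact subsets of $(0,1)$. Here $C$ depends only on $H$.
\end{lemma}
\begin{proof}
Let $g$ be supported in $[-2,2]$ with $\|g\|_W\le1$, and let $g^\circ=\sum_kg(\cdot-k)$. By Lemma \ref{lem:reg}, the functions $k/T\mapsto p^{-1}\int g(\cdot-k)\,d\nu^*$ and their first two difference quotients are locally bounded, uniformly in $g$ and $T$. They converge weakly to $y\mapsto\int g^\circ dm_y^*$, and hence locally uniformly to a version of it. The convergence is uniform in $g$, since these $g$ form a compact set in the uniform norm. Both claims follow, because $g\mapsto g^\circ$ is a bounded map from the functions in $W$ supported in $[-2,2]$ onto the Sobolev space of order $1+s$ on $\TT$, and the mean-zero part of that space is dual to $\Hs$.
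\end{proof}

We now show that the periodic structure created by the endpoints survives on scale $T$. The proof has two parts. A maximum principle shows that otherwise $V$ would vanish in the limit outside a bounded neighborhood of the endpoint. Analytic continuation shows that this is impossible.

\begin{proposition}\label{prop:order}
Every limit point $m^*$ of $\bar\nu^*$ as $T\to\infty$ satisfies
\[
\limsup_{y\downarrow0}\frac{\|m_y^*\|}{\rho(y)}>0 .
\]
\end{proposition}
\begin{proof}
For $H=1/2$, \eqref{eq:slepian} gives $m_y^*=(1-y)\delta_0+y\delta_\theta$ for some $\theta\in\TT$. Let $H>1/2$, keep the notation from the proof of Lemma \ref{lem:reg}, and suppose that the claim fails. By Lemma \ref{lem:limit} and a diagonal argument, there are zeros $N\to\infty$ of $U$ with $N=o(T)$ and $\|\zeta\|_{(t)}=o(R(N))$ uniformly on $[N/2,4N]$. By \eqref{eq:interp} and \eqref{eq:apriori},
\begin{equation}\label{eq:far}
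\|\zeta\|_{(t)}+N\|\nabla\zeta\|_{(t)}=o(R(N))\qquad\text{uniformly on }[N/2,3N].
\end{equation}
Let $d_1$ be a large constant depending only on $H$. Choose a zero $t_0\in[d_1,d_1+4]$ of $U$ and divide $[t_0,N]$ into blocks $I_i=[t_i,t_{i+1}]$ with $t_i^{1/2}\le|I_i|\le3t_i^{1/2}$. Set
\[
q_i=\int_{I_i}U\Big/\int_{I_i}R'' .
\]

\emph{Step 1: a mean value inequality.} Fix $i$, and write $t=t_i$, $L=|I_i|$, $\ell=t^{1/4}$, $g=U_{I_i}$ and $n=\lceil N-t\rceil$. Let $c=\min(s,1/4)$, and let $\epsilon$ denote quantities of the form $Ct^{-c}$. All $o(\cdot)$ terms are uniform in $i$.

Put $a_k=\int g(\cdot-k)\,d\zeta$. Then $a_0=-\int gR$, and the second differences of $a_k$ are given by \eqref{eq:EL}. Summation by parts gives
\begin{equation}\label{eq:taylor}
\int gR=\sum_{k=1}^nk\,[g(\cdot-k),U]-a_n+n(a_{n+1}-a_n).
\end{equation}
By \eqref{eq:block} and \eqref{eq:apriori}, $[g,g]\le(1+\epsilon)R''(t)\int g$ and $\|g\|_W^2\le CR''(t)\int g$. By \eqref{eq:local} and \eqref{eq:far}, the last two terms in \eqref{eq:taylor} are therefore $o(R(N))\,(LR''(t)\int g)^{1/2}$.

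Let $J_k$ be the smallest block containing $[\max(t,t+k-\ell),\,t+k+L+\ell]$. Then $J_k\subset[t,\infty)$, and the support of $g(\cdot-k)$ is at distance at least $\min(k,\ell)$ from its complement. By \eqref{eq:kernel} and \eqref{eq:apriori},
\[
\sum_{k=1}^nk\,\big|[g(\cdot-k),U-U_{J_k}]\big|\le C\sum_{k=1}^nk\Big(\frac{R''(t+k)}{\min(k,\ell)^{2+2s}}+\frac1{(t+k)^{2+2s}}\Big)\int g\le\epsilon R(t)\int g .
\]
We bound $[g(\cdot-k),U_{J_k}]$ by the Cauchy--Schwarz inequality and \eqref{eq:block}. Then \eqref{eq:taylor} gives
\[
R(t)\Big(\frac{\int g}{R''(t)}\Big)^{1/2}\le(1+\epsilon)\sum_{k=1}^nk\Big(R''(t+k)\int_{J_k}U\Big)^{1/2}+o(R(N))L^{1/2}.
\]
By Cauchy--Schwarz again, the square of the right side is at most
\[
(1+\epsilon)\Big(\sum_{k=1}^nkR''(t+k)+R(N)\Big)\Big(\sum_{k=1}^nk\int_{J_k}U+o(R(N))L\Big).
\]
Since $R$ decreases on $(0,T/2)$, summation by parts gives $\sum_{k\le n}k\Delta R(t+k)\le R(t)-R(t+n)$. So the first bracket is at most $(1+\epsilon)R(t)$. A point $z$ belongs to at most $L+2\ell+9$ of the blocks $J_k$, all with $k\le z-t+2\ell$. The blocks end before $N+CN^{1/2}$, so by \eqref{eq:apriori} the points $z>N$ contribute $o(R(N))L$ to the second bracket. We conclude that, for some $\delta_T\to0$,
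\begin{equation}\label{eq:mean}
q_i\le\frac{1+Ct^{-c}}{R(t)}\Big(\int_t^N(z-t+2\ell)U(z)\,dz+\delta_TR(N)\Big).
\end{equation}

\emph{Step 2: the maximum principle.} Let $\omega(z)=1+z^{-c/2}$, and choose $i$ to maximize $q_i/\omega(t_i)$. Suppose that the maximum $q$ exceeds $\delta_T$. On each block $I_j$ with $j\ge i$,
\[
\int_{I_j}(z-t+2\ell)U\,dz\le q\int_{I_j}\big((z-t)\omega(z)+Cz^{1/2}\big)R''(z)\,dz .
\]
The terms with $z^{1/2}$ sum to at most $Cqt^{-1/2}R(t)$. So \eqref{eq:mean} implies $\omega(t)\le(1+Ct^{-c})\int\omega\,d\Pi+Ct^{-1/2}$, where $\Pi$ has density $(z-t)R''(z)/R(t)$ on $[t,N]$ and an atom of mass $R(N)/R(t)$ at infinity. For $t\le b\le T/2$ we have $\int_t^b(z-t)R''\le R(t)-R(b)$, and also $R(2t)\ge R(t)/2$. Hence $|\Pi|\le1$ and $\Pi([t,2t])\le1/2$. It follows that
\[
1+t^{-c/2}\le1+\tfrac12(1+2^{-c/2})\,t^{-c/2}+Ct^{-c},
\]
which is false for $t\ge d_1$ if $d_1$ is large. Thus $q\le\delta_T$, and $V\to0$ in $L^1_{\rm loc}(d_1+4,\infty)$.

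\emph{Step 3: the limit on the half-line.} The derivative of $G*\rho$ at distance $\delta$ from $[0,1]$ is $O(\delta^{s-1})$. So $G*\nu^0-u=T^s(G*\rho-1)(\cdot/T)$ is $s$-H\"older uniformly in $T$, and it vanishes at $0$. Also $|U(t)-U(t')|^2\le\En(\zeta)\En(\delta_t-\delta_{t'})$. Hence the functions $V=U+w*(G*\nu^0-u)$ are equicontinuous, with $|V(t)|\le C(1+|t|)^s$. The measures $\nu^*$ are locally bounded by \eqref{eq:low}. Along a subsequence, $V\to V_\infty$ locally uniformly and $\nu^*\to\nu_\infty$ vaguely on $\R$. For $g\in C_c^\infty$ the identity $\int V\Lambda g=-\int\Delta g\,d\nu^*$ passes to the limit.

By Step 2 there is a smallest $b\ge0$ such that $V_\infty=0$ on $[b,\infty)$. On $(b,\infty)$ we have $\Delta\nu_\infty=-F$, where
\[
F(t)=c_1\int_{-\infty}^bV_\infty(z)(t-z)^{-3-2s}\,dz .
\]
This function is holomorphic for $\operatorname{Re}t>b$, and is $O((\operatorname{Re}t)^{-2-s})$ as $\operatorname{Re}t\to\infty$. By \eqref{eq:density}, $\nu_\infty([t,t+1])\to0$ as $t\to\infty$. An affine sequence tending to zero vanishes, so on $(b-1,\infty)$ the measure $\nu_\infty$ has the real analytic density $-\sum_{k\ge1}kF(t+k)$.

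This density vanishes on an open set. If $b=0$, it vanishes on $(-1,0)$. If $b>0$, it vanishes near each point of $(\max(0,b-1),b)$ where $V_\infty>0$, and such points exist by the choice of $b$. So $\nu_\infty=0$ on $(b-1,\infty)$, which contradicts \eqref{eq:density}.
\end{proof}

\subsection{The Energy}
In this subsection $T\to\infty$ along a sequence for which $\bar\nu^*\to m^*$. Set
\[
v(y,x)=\big\langle-\partial_y^2m_y^*,\ \delta_x-m_y^*/\rho(y)\big\rangle .
\]
By Lemma \ref{lem:limit}, $v$ is locally bounded and continuous in $x$. For $m\in\Ad$,
\begin{equation}\label{eq:v}
\int v(y,x)\,m_y(dx)=\langle-\partial_y^2m_y^*,\,m_y-m_y^*\rangle .
\end{equation}
The next proposition shows that $v\ge0$. Define
\begin{equation}\label{eq:D}
D(m)=\frac12\int_0^1\|\partial_y(m_y-m_y^*)\|^2\,dy+\int v\,dm
\end{equation}
if $m-m^*\in W_0^{1,2}((0,1);\Hs)$, and $D(m)=\infty$ otherwise. By a \emph{cutoff} we mean a function $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. We write $\psi_T=\psi(\cdot/T)$.

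\begin{proposition}\label{prop:energy}
For almost every $y$ we have $v(y,\cdot)\ge0$. Moreover:

\textup{(a)} If $\nu\ge0$ and $\bar\nu\to m\in\Ad$, then $\liminf Tp^{-2}D_T(\nu)\ge D(m)$.

\textup{(b)} Let $\psi$ be a cutoff. Let $\varphi$ be smooth and strictly positive near $\operatorname{supp}\psi\times\TT$, with $\int\varphi(y,x)dx=\rho(y)$. Then there are measures $\nu\ge(1-o(1))\,p\,\psi_T(t)\varphi(t/T,t)\,dt$ on $[0,T]$ such that
\[
Tp^{-2}D_T(\nu)\to D\big((1-\psi)m^*+\psi\varphi\big)<\infty .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: two limits.} Let $\nu\ge0$ with $\bar\nu\to m\in\Ad$, and put $\eta=\nu-\nu^*$. Let $n_j(y)$ be the $j$-th Fourier coefficient of $m_y-m_y^*$, extended by zero outside $(0,1)$. Thus $n_0=0$. Locally uniformly in $\theta$,
\begin{equation}\label{eq:windows}
\frac{\hat\eta(2\pi j+\theta/T)}{pT}\to\hat n_j(\theta),\qquad\text{and, for }j\ne0,\qquad T^2f(2\pi j+\theta/T)\to\kappa_j\theta^2 .
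\end{equation}
Let $\Omega$ be the union of the windows $|\xi-2\pi j|\le A/T$ with $|j|\le J$. We always let $T$, then $J$, then $A$ tend to infinity. Restricting the energy integral to $\Omega$ gives
\begin{equation}\label{eq:fatou}
\liminf\frac T{p^2}\En(\eta)\ge\sum_{j\ne0}\frac{\kappa_j}{2\pi}\int\theta^2|\hat n_j(\theta)|^2d\theta .
\end{equation}
The right side equals $\int_0^1\|\partial_y(m-m^*)\|^2$ if $m-m^*\in W_0^{1,2}$, and is infinite otherwise.

We claim that if $\En(\eta)=O(p^2/T)$, then for each cutoff $\psi$,
\begin{equation}\label{eq:potential}
\frac T{p^2}\int\psi_TV\,d\nu\to\int\psi v\,dm .
\end{equation}
Let $g=T^2p^{-1}\psi_TV$, so that $\|g\|_W^2=O(T)$ by Lemma \ref{lem:reg}. Since $V=0$ on the support of $\nu^*$, the left side of \eqref{eq:potential} is $(2\pi pT)^{-1}\int\overline{\hat g}\,\hat\eta$. At distance more than $A/T$ from $2\pi\Z$ we have $(1+|\xi|)^{-2-2s}\le CT^2A^{-2}f(\xi)$. On the windows with $|j|>J$ we use $|\hat\eta|=O(pT)$. This gives
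\[
\int_{\Omega^c}(1+|\xi|)^{-2-2s}|\hat\eta|^2\le Cp^2T\,(A^{-2}+AJ^{-2H}),
\]
so the contribution of $\Omega^c$ is negligible by Cauchy--Schwarz. The window $j=0$ is negligible because $\hat g=O(T)$ and $n_0=0$. For $j\ne0$ and $\phi\in C_c^\infty$, Taylor expansion of $f$ at $-2\pi j$ gives, uniformly in $t$,
\[
\Gamma*\big(\phi(\cdot/T)e^{-2\pi ij\,\cdot}\big)(t)=-\kappa_jT^{-2}\phi''(t/T)e^{-2\pi ijt}+O(T^{-3}).
\]
Take $\phi(y)=\psi(y)e^{-i\theta y}$ and use $V=\Gamma*\nu^*-u$. The contribution of the constant $u$ decays faster than any power of $T$. We find that $T^{-1}\hat g(2\pi j+\theta/T)$ converges boundedly to the Fourier transform at $\theta$ of $y\mapsto-\kappa_j\psi(y)\,\partial_y^2m_y^*(j)$. Now \eqref{eq:windows}, Plancherel's theorem and \eqref{eq:v} prove \eqref{eq:potential}.

\emph{Step 2: proof of \textup{(b)}.} Let $\nu=\nu^*+\eta$, where
\[
\eta=\psi_T\cdot\big\{(p\varphi(t/T,t)-R(t))\,dt-a\big\},\qquad a=\nu^*-\chi*\nu^* .
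\]
Then $\nu=(1-\psi_T)\nu^*+\psi_T(p\varphi+o(p))\,dt$ by Lemma \ref{lem:reg}. So $\nu$ has the required lower bound, and $\bar\nu\to m=(1-\psi)m^*+\psi\varphi$. We show that $Tp^{-2}\En(\eta)$ converges to the right side of \eqref{eq:fatou}, which is finite by Lemma \ref{lem:limit}.

Lemma \ref{lem:reg} and the product rule for differences give $\sup_t\|\Delta\eta\|_{(t)}=O(p/T^2)$. By \eqref{eq:local},
\[
\int\sin^4(\xi/2)(1+|\xi|)^{-2-2s}|\hat\eta|^2=O(p^2T^{-3}).
\]
Splitting the frequencies as in Step 1, we see that $\{|\xi|>\pi\}\setminus\Omega$ contributes $O(A^{-2}+A^3J^{-2H})$ to $Tp^{-2}\En(\eta)$.

It remains to treat $|\xi|\le\pi$. Put $\chi_1(z)=z\chi(z)$. By Taylor's formula,
\[
\chi*(\psi_Ta)=\psi_T\,(\chi*a)-T^{-1}\psi'(\cdot/T)\,(\chi_1*a)+O(p/T^2).
\]
The kernels $\chi-\chi*\chi$ and $\chi_1-\chi_1*\chi$ belong to $C_c^2$, and their Fourier transforms vanish to second order on all of $2\pi\Z$. By Poisson summation, for each such kernel $k$ the function $\tilde k=\sum_{i\ge1}i\,k(\cdot-i)$ belongs to $C_c^2$, and $k=\Delta\tilde k$. The bound on $\Delta\nu^*$ therefore gives $\chi*(\psi_Ta)=O(p/T^2)$. The same expansion applies to the smooth part of $\eta$, because $\chi$ and $\chi_1$ annihilate $1$-periodic functions of mean zero. Thus $\chi*\eta=O(p/T^2)$. Since $\hat\chi$ is bounded below on $[-\pi,\pi]$ and $|\Gamma|\le1$,
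\[
\int_{-\pi}^\pi f|\hat\eta|^2\le C\En(\chi*\eta)\le C\Big(\int|\chi*\eta|\Big)^2=O(p^2/T^2).
\]
This proves the convergence of the energy. Now (b) follows from \eqref{eq:DT} and from \eqref{eq:potential}, applied with a cutoff equal to $1$ on $\operatorname{supp}\psi$.

\emph{Step 3: conclusion.} The left side of \eqref{eq:potential} is nonnegative. Applied to the measures of Step 2, it gives $\iint\psi v\varphi\ge0$ for all $\psi,\varphi$ as in (b). Hence $v(y,\cdot)\ge0$ for almost every $y$. In (a) we may pass to a subsequence on which $D_T(\nu)=O(p^2/T)$. The claim then follows from \eqref{eq:DT}, \eqref{eq:fatou} and \eqref{eq:potential} on letting $\psi\uparrow1$.
\end{proof}

\subsection{The Transition}
The ratio of the energy scale to the entropy scale is
\begin{equation}\label{eq:ratio}
\frac{p^2/T}{Tp^\beta}=\Big(\frac u{T^\gamma}\Big)^{2-\beta}.
\end{equation}
For $0\le\lambda<\infty$ and $m\in\Ad$, define
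\[
F_\lambda(m)=K_H\iint m_\ac^\beta-\lambda^{2-\beta}D(m),
\]
with $K_H$ from \eqref{eq:K} and $D$ from \eqref{eq:D}. The last term is omitted when $\lambda=0$.

\begin{theorem}\label{thm:critical}
Let $1/2\le H<1$. Suppose that $T\to\infty$, $u/T^{2H-1}\to\infty$, $u/T^\gamma\to\lambda\in[0,\infty]$ and $\Law_T^*\to m^*/M$.

\textup{(a)} If $\lambda<\infty$, then $F_\lambda$ has a unique maximizer $m^\lambda$ on $\Ad$, and
\[
\log P_T(u)=-\frac{u^2}{2\sigma_*^2(T)}-\big(F_\lambda(m^\lambda)+o(1)\big)\big(uT^{2-H}\big)^{1/(1+H)} .
\]

\textup{(b)} For every $\lambda\in[0,\infty]$ we have $\Law_{T,u}\to m^\lambda/M$ weakly, where $m^\infty=m^*$.

\textup{(c)} We have $m^0=\rho(y)\,dy\,dx$. Moreover, $m^\lambda\ne m^0$ if $\lambda>0$, and $m^\lambda\ne m^*$ if $\lambda<\infty$.
\end{theorem}
\begin{proof}
Note that $p\to\infty$ and $Tp^\beta=(uT^{2-H})^\beta$. By Proposition \ref{prop:dual},
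\[
\Phi_T:=\frac{-\log P_T(u)-u^2/(2\sigma_*^2)}{Tp^\beta}=\max_{\nu\ge0}\frac{S(\nu)-D_T(\nu)}{Tp^\beta},
\]
and the maximum is attained at $\nu_u$. Comparing with $\nu^*$, and using $\En(\nu)\ge\sigma_*^2|\nu|^2$ and \eqref{eq:Sbound}, we get
\[
\tfrac12\sigma_*^2\big(|\nu_u|-|\nu^*|\big)^2\le D_T(\nu_u)\le S(\nu_u)\le Cp^\beta(T+|\nu_u|/p).
\]
By Lemma \ref{lem:profile}, this implies $|\nu_u|\sim MpT$ and $\En(\nu_u-\nu^*)\le2D_T(\nu_u)=O(Tp^\beta)$, and every limit point of $\bar\nu_u$ lies in $\Ad$. Consider a subsequence on which $\bar\nu_u\to m$.

If $\lambda=\infty$, then \eqref{eq:ratio} and Proposition \ref{prop:energy}(a) give $D(m)=0$, so $m=m^*$. Proposition \ref{prop:entropy}(a) then gives
\begin{equation}\label{eq:infty}
\limsup\Phi_T\le F_0(m^*).
\end{equation}

Let $\lambda<\infty$. Parts (a) of Propositions \ref{prop:entropy} and \ref{prop:energy} give $\limsup\Phi_T\le F_\lambda(m)$. Parts (b) give
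\begin{equation}\label{eq:trial}
\liminf\Phi_T\ge K_H\iint(\psi\varphi)^\beta-\lambda^{2-\beta}D\big((1-\psi)m^*+\psi\varphi\big)
\end{equation}
for all $\psi,\varphi$ as in Proposition \ref{prop:energy}(b). We claim that $\liminf\Phi_T\ge\sup F_\lambda$. If $\lambda=0$, Jensen's inequality shows that $\rho\,dy\,dx$ is the unique maximizer, and we take $\varphi=\rho$ and $\psi\uparrow1$.

If $\lambda>0$, let $\tilde m\in\Ad$ with $D(\tilde m)<\infty$. Mollify $\tilde m/\rho$ in both variables on scale $\varepsilon$, call the result $\pi_\varepsilon$, and put $\varphi=\rho\,((1-\varepsilon)\pi_\varepsilon+\varepsilon)$. As $\varepsilon\to0$, we have $\varphi\to\tilde m$ in $W^{1,2}_{\rm loc}((0,1);\Hs)$ and $\varphi\to\tilde m_\ac$ almost everywhere. By Fatou's lemma and \eqref{eq:v}, \eqref{eq:trial} gives the lower bound
\[
K_H\iint(\psi\tilde m_\ac)^\beta-\lambda^{2-\beta}D\big(m^*+\psi(\tilde m-m^*)\big).
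\]
Now take cutoffs $\psi\uparrow1$ that equal $1$ on growing compact sets and satisfy $|\psi'|\le C/(y(1-y))$. Hardy's inequality gives $\psi(\tilde m-m^*)\to\tilde m-m^*$ in $W_0^{1,2}$, and the remaining terms converge monotonically. So the bound tends to $F_\lambda(\tilde m)$, which proves the claim.

Thus $m$ maximizes $F_\lambda$. For $\lambda>0$ the maximizer is unique, because $F_0$ is concave and $D$ is strictly convex where it is finite. This proves (a), and shows that $\bar\nu_u\to m^\lambda$ in all cases.

The same convergence holds for any levels $u'\in[u,u+1]$, hence uniformly over them. By Proposition \ref{prop:dual}, $P_T(u+1)/P_T(u)=\exp(-\int_u^{u+1}|\nu_{u'}|\,du')\to0$, and given $\min X=u'$ the law of $\tau$ is $\nu_{u'}/|\nu_{u'}|$. This proves (b).

For $\lambda>0$ we have $m^\lambda-m^*\in W_0^{1,2}$, so $\|m_y^\lambda-m_y^*\|\to0$ as $y\downarrow0$. Proposition \ref{prop:order} then shows that $m^\lambda\ne m^0$. It also shows that $m^*\ne m^0$. Finally, let $0<\lambda<\infty$ and consider $\tilde m=m^*+\varepsilon\psi(m^0-m^*)$, for which
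\[
D(\tilde m)=\varepsilon\int\psi v\,dm^0+O(\varepsilon^2).
\]
If $m_\ac^*$ vanishes on a set of positive measure, then $F_0(\tilde m)\ge(1-\varepsilon)F_0(m^*)+c'\varepsilon^\beta$ for a suitable cutoff and some $c'>0$. Otherwise $v=0$ almost everywhere, because $v\ge0$ and $\int v\,dm^*=0$. In that case concavity gives $F_0(\tilde m)-F_0(m^*)\ge\varepsilon K_H\iint\psi(\rho^\beta-(m_\ac^*)^\beta)$, and the integral is positive for a suitable cutoff since $m^*\ne m^0$. In both cases $F_\lambda(\tilde m)>F_\lambda(m^*)$ for small $\varepsilon$. Hence $m^\lambda\ne m^*$.
\end{proof}

We can now remove all reference to subsequences. Let $C_H=K_H\int_0^1\rho^\beta$.

\begin{theorem}\label{thm:main}
Let $1/2\le H<1$ and $\gamma=2H+1/(2H+1)$. Suppose that $T\to\infty$ and $u/T^{2H-1}\to\infty$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $u/T^\gamma\to0$;
\item[(ii)] $\Law_{T,u}$ converges weakly to $\mathrm{Beta}(\frac32-H,\frac32-H)\otimes\mathrm{Uniform}(\TT)$;
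\item[(iii)] the expansion \eqref{eq:second} holds.
\end{enumerate}
Furthermore, the Prokhorov distance between $\Law_{T,u}$ and $\Law_T^*$ tends to zero if and only if $u/T^\gamma\to\infty$.
\end{theorem}
\begin{proof}
By compactness, every subsequence has a further subsequence to which Theorem \ref{thm:critical} applies. The law in (ii) is $m^0/M$. So parts (b) and (c) of that theorem give the equivalence of (i) and (ii), as well as the last assertion. If $\lambda=0$, then $\Phi_T\to F_0(m^0)=C_H$. If $\lambda\in(0,\infty]$, then part (a) and \eqref{eq:infty} give $\limsup\Phi_T\le F_0(m^\lambda)<C_H$, since $m^\lambda\ne m^0$. Hence (i) and (iii) are equivalent.
\end{proof}

\section{Examples}
\begin{example}
For $H=1/2$, $X$ is the Slepian process and the transition is at $u\asymp T^{3/2}$. Suppose that $u/T^{3/2}\to\lambda\in(0,\infty)$ and that the fractional part of $T$ tends to $\theta$. By \eqref{eq:slepian}, $m_y^*=(1-y)\delta_0+y\delta_\theta$, so $v=0$. Since $\|\delta_\theta-\delta_0\|^2=\theta(1-\theta)$,
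\[
F_\lambda(m)=K_{1/2}\iint m_\ac^{2/3}-\frac{\lambda^{4/3}}2\Big(\int_0^1\|\partial_ym_y\|^2dy-\theta(1-\theta)\Big).
\]
The limit law of $(\tau/T,\tau\bmod1)$ is the path of probability measures from $\delta_0$ to $\delta_\theta$ that maximizes this functional. If instead $u/T^{3/2}\to\infty$, then $\tau\bmod1$ tends in law to $\frac12(\delta_0+\delta_\theta)$. If $1\ll u\ll T^{3/2}$, it becomes uniform.
\end{example}

\begin{example}
Consider $B_H(t+h)-B_H(t)$ on $[0,nh]$, the setting of the question in \cite{Selk}. By self-similar scaling, this is the case $T=n$ at level $u/h^H$. So for $1/2\le H<1$, $n\to\infty$ and $u\gg h^Hn^{2H-1}$, the optimal measure describes the location of the minimum, in the sense of Theorem \ref{thm:main}, exactly when $u\gg h^Hn^\gamma$. For $H=3/4$ we have $\gamma=19/10$.
\end{example}

\begin{example}
Lemma \ref{lem:profile} gives $\sigma_*^{-2}=MT^{2-2H}+O(T^{1-2H})$. In the range
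\[
T^{2H-1}\ll u\ll T^{(1+2H^2)/(1+2H)},
\]
the error this causes in \eqref{eq:second} is smaller than the second term. The optimal measure then disappears from the formula:
\[
\log P_T(u)=-\frac M2u^2T^{2-2H}-(C_H+o(1))\big(uT^{2-H}\big)^{1/(1+H)}.
\]
\end{example}

\section{Further Questions}
Our results leave the following points open.
\begin{question}
For $H>1/2$, does $\Law_T^*$ converge whenever $T\to\infty$ and $T\bmod1$ converges? If so, the limit in Theorem \ref{thm:critical} depends only on $H$, $\lambda$ and the limit of $T\bmod1$.
\end{question}
\begin{question}
What is $K_H$? The free fermion description of ordered Brownian paths suggests that $K_{1/2}=\frac32(\pi^2/3)^{1/3}$, but we have not proved this.
\end{question}
\begin{question}
What is the second term of $\log P_T(u)$ when $T\to\infty$ and $u\gg T^\gamma$? In this range we have only the bound \eqref{eq:infty}.
\end{question}
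\begin{question}
Is there a similar transition for other Gaussian processes with stationary, nonnegatively correlated increments? The proof of Proposition \ref{prop:order} relies on the sign and the analyticity of the kernel in \eqref{eq:kernel}.
\end{question}

\end{document}
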